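# A Staircase of Optimal Regret Rates for Byzantine-Resilient Distributed Reinforcement Learning with Linear Rewards

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper studies how fast a reliable master agent and $N$ worker agents, up to $f$ of them Byzantine, can learn to maximize a convex combination of the honest workers' long-term returns. The environment is an unknown finite Markov decision process with a known bound on its hitting times. The workers' mean rewards are unknown elements of a known $d$-dimensional space, and the horizon $T$ is known. Byzantine workers send arbitrary messages but carry out the prescribed actions. For all fixed $N>f\ge1$ and $d$, the optimal worst-case regret is determined up to a logarithmic factor in $T$. It is linear when $N\le(d+1)f$ and of order $\sqrt T$ exactly when $N>2^df$. In between, it steps through $T^{2/3},T^{4/7},T^{8/15},\ldots$, and the $M$-th step occurs when $N/f$ exceeds the largest product $(d_1+1)\cdots(d_M+1)$ over nonnegative integers with $d_1+\cdots+d_M=d$. The algorithm attaining these rates needs only $O(d\log T\log\log T)$ bits from each worker, but it is not computationally efficient. The lower bounds allow unlimited communication.**

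## I. Introduction

In collaborative multi-agent reinforcement learning (MARL), several agents control one environment and each receives its own private reward. When all agents are trustworthy, they can optimize their average return by exchanging local estimates [2]. A Byzantine agent [3] may report anything, and the average is then no longer a realistic target.

Lin, Gade, Sandhu and Liu [1] considered this problem for a master and $N$ workers, at most $f$ of which are Byzantine. They set the goal of maximizing a convex combination of the honest workers' long-term returns, and studied an actor-critic algorithm with an entry-wise trimmed mean for $N>4f+2$. The limit described there has separate weights for each entry of the critic. It therefore need not correspond to any one combination of returns, and its characterization was left open.

Later algorithms reach a neighborhood of the attack-free solution [4]–[6]. Vanishing error has been obtained when the honest agents share a reward function [7], or when only the links are attacked [8]. With heterogeneous rewards, the uniform average over the honest agents cannot be learned [9]. Convex combinations are the usual substitute, and they are attainable in scalar optimization [10]. For exactly known vectors in $\mathbb R^d$, a master can always find a point in the honest convex hull if and only if $N>(d+1)f$ [11], [12]. The same threshold appears in supermajority voting [13].

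These results do not say how fast the goal of [1] can be reached when the rewards must be learned. The difficulty is that a combination which looks valid at one accuracy may be far from all the combinations that are valid at a finer accuracy. Keeping it causes a persistent error. Abandoning it means that the earlier actions served the wrong objective.

In this work, we determine the optimal regret exponent for every $N$, $f$ and reward dimension $d$. We assume a finite process with bounded hitting times, a known horizon, and attacks on messages only. For $d=4$, the worst-case rates are as follows, up to a logarithmic factor.

| Workers | $f<N\le5f$ | $5f<N\le9f$ | $9f<N\le12f$ | $12f<N\le16f$ | $N>16f$ |
|---|---|---|---|---|---|
| Regret | $T$ | $T^{2/3}$ | $T^{4/7}$ | $T^{8/15}$ | $T^{1/2}$ |

The classical threshold $(d+1)f$ thus decides only whether learning is possible. The attack-free rate $\sqrt T$ requires a number of workers exponential in $d$. The intermediate exponents are those of bandits with a limited number of batches [14], [15], although our model places no limit on adaptivity.

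The paper makes three contributions. First, we construct an aggregation rule whose $M$ successive outputs all approximate the same combination of honest rewards. Second, we use it in a communication-efficient algorithm that attains the above rates with unknown transitions. Third, we prove lower bounds that match every exponent and every threshold. The results also cover the stronger requirement that the weights be spread over a prescribed number of honest workers.

Two ingredients are borrowed. The aggregation rule adapts an argument of Shvartsman [16] from the theory of Lipschitz selections, where $2^d$ is the sharp finiteness number [17]. The phase lengths and the elimination step come from batched bandits [14], [15].

## II. Distributed Reinforcement Learning with Byzantine Workers

### A. Multi-Agent Markov Decision Process

The system has one reliable master and a set $\mathcal N=\{1,\ldots,N\}$ of workers. The state space $\mathcal S$ and the joint action space $\mathcal A=\prod_i\mathcal A^i$ are finite. At time $t=0,\ldots,T-1$, all agents observe $s_t$ and the master prescribes a joint action $a_t$. The next state is drawn from an unknown kernel $P(\cdot\mid s_t,a_t)$, and worker $i$ privately receives a reward $r^i_{t+1}$. The horizon $T$ is known.

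An unknown set $\mathcal N_g\subseteq\mathcal N$ with $|\mathcal N_g|\ge N-f$ consists of honest workers, where $f\ge1$ is known. The other workers are Byzantine. They execute the prescribed actions, but their messages may depend arbitrarily on the entire past, including the honest workers' rewards.

**Assumption 1:** There is a known $\tau$ such that, for all $s,s'\in\mathcal S$ and every rule for choosing actions, the first time $t\ge1$ with $s_t=s'$ has expectation at most $\tau$ when $s_0=s$.

A finite $\tau$ exists exactly when every deterministic stationary policy induces an irreducible chain.

**Assumption 2:** There is a known linear space $\mathcal R$ of functions on $\mathcal S\times\mathcal A$, of dimension at most $d$, with the following property. For each $i\in\mathcal N_g$, the reward $r^i_{t+1}$ lies in $[-1,1]$, and its conditional mean given the past and $(s_t,a_t)$ is $R^i(s_t,a_t)$, where $R^i\in\mathcal R$ and $\|R^i\|_\infty\le1$.

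In other words, the workers weigh $d$ common features in their own ways. Unrestricted rewards correspond to $d=|\mathcal S||\mathcal A|$.

A stationary policy $\pi$ has a unique stationary distribution $\nu_\pi$. For a reward function $R$, let

$$J(\pi,R)=\sum_{s,a}\nu_\pi(s)\pi(s,a)R(s,a),\qquad J^*(R)=\max_\pi J(\pi,R),$$

and define the loss of a trajectory by

$$\Lambda_T(R)=\sum_{t=0}^{T-1}\big(J^*(R)-R(s_t,a_t)\big).$$

Fix an integer $\gamma$ with $1\le\gamma\le N-f$. For $H\subseteq\mathcal N$, let $W(H)$ be the set of probability vectors on $H$ whose entries are at most $1/\gamma$. The regret is

$$\mathrm{Reg}_T=\min_{\alpha\in W(\mathcal N_g)}\Lambda_T\Big(\sum_{i\in\mathcal N_g}\alpha_iR^i\Big).\tag{1}$$

The choice $\gamma=1$ admits every convex combination, as in the goal of [1]. In that case, the minimax theorem on the polytope of state-action frequencies gives

$$\mathrm{Reg}_T=\max_\pi\min_{i\in\mathcal N_g}\sum_{t=0}^{T-1}\big(J(\pi,R^i)-R^i(s_t,a_t)\big).$$

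This is the largest amount by which one policy would have improved the total reward of every honest worker. It is close to the Pareto regret of [18]. A larger $\gamma$ forces at least $\gamma$ honest workers to carry weight.

### B. Optimal Regret Rates

Let $h(d,0)=1$, and for $M\ge1$ let

$$h(d,M)=\max\Big\{n_1\cdots n_M:\ n_j\in\{1,2,\ldots\},\ \sum_{j=1}^M(n_j-1)\le d\Big\}.\tag{2}$$

Then $h(d,1)=d+1$. Since $n\le2^{n-1}$, we have $h(d,M)\le2^d$, with equality for $M\ge d$. Replacing a factor $n\ge3$ by the two factors $2$ and $n-1$ shows that $h(d,M)$ is strictly increasing for $0\le M\le d$. Put

$$\rho_M=\frac1{2-2^{-M}},$$

so that $\rho_0=1$, $\rho_1=2/3$, $\rho_2=4/7$, and $\rho_M\to1/2$.

**Theorem 1:** Fix positive integers $d,f,\gamma$ and $N\ge f+\gamma$. If $N\ge2^df+\gamma$, let $\rho=1/2$. Otherwise let $\rho=\rho_M$, where $M\in\{0,\ldots,d-1\}$ is determined by

$$h(d,M)f+\gamma\le N<h(d,M+1)f+\gamma.\tag{3}$$

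In the model of Section II-A, the following hold.

(i) Under Assumptions 1 and 2, there is an algorithm with $\mathbb E[\mathrm{Reg}_T]=O(T^\rho\log T)$ against every Byzantine strategy. The implied constant depends only on $N,d,|\mathcal S|,|\mathcal A|$ and $\tau$.

(ii) There are a process and a space $\mathcal R$, independent of $T$, and a constant $c>0$ with the following property. For every sufficiently large $T$ and every algorithm, some instance on this process satisfying Assumptions 1 and 2 has $\mathbb E[\mathrm{Reg}_T]\ge cT^\rho$. This holds even when $P$ is known and communication is unlimited.

The theorem also says how widely the weights can be spread. Sublinear regret can be guaranteed if and only if $\gamma\le N-(d+1)f$, and the exponent $1/2$ if and only if $\gamma\le N-2^df$. For $d=1$, both bounds equal $N-2f$, in agreement with the limits on the number of weights in [9], [10].

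Section III proves the upper bounds. Section IV proves the lower bounds and completes the proof of Theorem 1.

## III. A Byzantine-Tolerant Algorithm

The workers will report $M$ times, with increasing accuracy. After each report, the master must choose a reward function that stays compatible with every later report and every possible honest set. These possibilities form a tree, so we begin with a selection problem on trees.

### A. Selections on a Tree

Let $X$ be a real vector space of dimension at most $d$. We use Helly's theorem: a finite family of convex subsets of $X$ has a common point if every subfamily of at most $d+1$ sets does.

A *tree of height $M$* will mean a finite rooted tree with all leaves at depth $M$, together with the following data. Each leaf $\ell$ has a convex set $K_\ell\subseteq X$. Each other node $v$ has a seminorm $\|\cdot\|_v$ on $X$, and $\|\cdot\|_u\le\|\cdot\|_v$ whenever $u$ is an ancestor of $v$.

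A *$\lambda$-selection* on a set $L$ of leaves is a choice of points $x_\ell\in K_\ell$, $\ell\in L$, such that

$$\|x_\ell-x_{\ell'}\|_v\le\lambda$$

for all $\ell,\ell'\in L$ and every common ancestor $v$ of $\ell$ and $\ell'$. The $\lambda$-selections on $L$ form a convex set. Define

$$C_M=2\big(5\cdot2^{4^d}\big)^{\lceil\log_2M\rceil}\le2(2M)^{4^d+3}.$$

**Proposition 1:** In a tree of height $M\ge1$, suppose that every set of at most $h(d,M)$ leaves has a $\lambda$-selection. Then the set of all leaves has a $C_M\lambda$-selection.

We first allow the constant to depend on the number of leaves. The idea of applying Helly's theorem at a point with many branches is due to Shvartsman [16]. Here the branches are counted in terms of the height, which gives $h(d,M)$ in place of $2^d$.

**Lemma 1:** Under the hypothesis of Proposition 1, every set of $n$ leaves has a $2^n\lambda$-selection.

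*Proof:* We use induction on $n$. The case $n\le h(d,M)$ is the hypothesis. Let $|L|=n>h(d,M)$ and $\lambda'=2^{n-1}\lambda$, so that every proper subset of $L$ has a $\lambda'$-selection.

Walk down from the root, always entering a child whose subtree contains the most elements of $L$. Let $\ell_0\in L$ be the leaf reached. Suppose that the $j$-th node of the walk has $n_j$ children whose subtrees meet $L$. Step $j$ retains at least a fraction $1/n_j$ of the remaining elements, so $n_1\cdots n_M\ge n>h(d,M)$. By (2),

$$p:=\sum_{j=1}^M(n_j-1)\ge d+1.$$

The $p$ subtrees that meet $L$ and were not entered partition $L\setminus\{\ell_0\}$ into nonempty sets $L_1,\ldots,L_p$. Let $v_j$ be the node of the walk to which the subtree of $L_j$ is attached. Define the convex sets $G_0=K_{\ell_0}$ and, for $1\le j\le p$,

$$G_j=\{x:\text{ some }\lambda'\text{-selection on }L_j\text{ has }\|x_\ell-x\|_{v_j}\le\lambda'\text{ for all }\ell\in L_j\}.$$

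If any one of $G_0,\ldots,G_p$ is omitted, the others intersect.

- To omit $G_j$ with $j\ge1$, take a $\lambda'$-selection on $L\setminus L_j$ and use its value at $\ell_0$.
- To omit $G_0$, take a $\lambda'$-selection on $L\setminus\{\ell_0\}$ and use its value at a leaf in a set $L_j$ whose $v_j$ is deepest. All of $v_1,\ldots,v_p$ are ancestors of that leaf.

Since $p\ge d+1$, Helly's theorem gives a point $x$ in all the $G_j$. Set $x_{\ell_0}=x$, and on each $L_j$ use a selection witnessing $x\in G_j$.

Pairs within one $L_j$, and pairs containing $\ell_0$, satisfy the required bounds with constant $\lambda'$. If $\ell\in L_j$ and $\ell'\in L_{j'}$ with $j\ne j'$, every common ancestor $v$ lies at or above both $v_j$ and $v_{j'}$. Hence

$$\|x_\ell-x_{\ell'}\|_v\le\|x_\ell-x\|_{v_j}+\|x-x_{\ell'}\|_{v_{j'}}\le2\lambda'.\qquad\blacksquare$$

*Proof of Proposition 1:* We use induction on $M$. For $M=1$, let $v$ be the root and consider the convex sets

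$$\{x:\|x-y\|_v\le\lambda\text{ for some }y\in K_\ell\}.$$

Any $d+1$ or fewer of them intersect, so all of them do. A common point yields a $2\lambda$-selection.

Let $M\ge2$, $M'=\lceil M/2\rceil$ and $\mu=2^{4^d}\lambda$. By Lemma 1, every set of at most $4^d$ leaves has a $\mu$-selection. Call a nonempty set of at most $2^d$ leaves a *packet* if its members have the same ancestor at depth $M'-1$.

Build an auxiliary tree of height $M'$ as follows. Keep the nodes of depth at most $M'-1$ with their seminorms, and attach each packet $L$ as a leaf to its ancestor at depth $M'-1$. Fix a member $\ell(L)\in L$. The convex set of the new leaf $L$ consists of the values taken at $\ell(L)$ by the $\mu$-selections on $L$.

Any $2^d$ packets contain at most $4^d$ original leaves. A $\mu$-selection on their union gives a $\mu$-selection on these packets in the auxiliary tree. By induction, there is a $C_{M'}\mu$-selection $(z_L)$ on all packets.

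For each node $w$ at depth $M'-1$, let $z_w=z_L$ for one packet $L$ attached to $w$. For each original leaf $\ell$ below $w$, put

$$K'_\ell=\{x\in K_\ell:\|x-z_w\|_w\le2C_{M'}\mu\}.$$

Every packet $L$ attached to $w$ has a $\mu$-selection with value $z_L$ at $\ell(L)$. Its points are within $\mu+C_{M'}\mu$ of $z_w$ in $\|\cdot\|_w$, so they belong to the sets $K'_\ell$.

Each subtree of the original tree rooted at depth $M'$ has height $M-M'\in[1,M']$, and any nonempty set of at most $2^d$ of its leaves is a packet. By induction, the subtree has a $C_{M'}\mu$-selection from the sets $K'_\ell$. Combine these selections.

It remains to compare leaves $\ell,\ell'$ in different subtrees. Let $w,w'$ be their ancestors at depth $M'-1$, possibly equal. Every common ancestor $v$ lies at or above both $w$ and $w'$. Therefore

$$\|x_\ell-x_{\ell'}\|_v\le\|x_\ell-z_w\|_w+\|z_w-z_{w'}\|_v+\|z_{w'}-x_{\ell'}\|_{w'}\le5C_{M'}\mu=C_M\lambda.\qquad\blacksquare$$

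### B. Aggregation with Consistent Weights

Fix $M\ge1$ and $T\ge2$. We use the grid of [14], [15]:

$$t_k=\big\lceil T^{\rho_M(2-2^{1-k})}\big\rceil,\qquad k=0,\ldots,M+1.\tag{4}$$

It is nondecreasing, with $t_0=1$, $t_{M+1}=T$, and

$$\tfrac12T^{\rho_M}\le\frac{t_k}{\sqrt{t_{k-1}}}\le2T^{\rho_M},\qquad k=1,\ldots,M+1.\tag{5}$$

Put

$$\iota=\log\big(2M|\mathcal S||\mathcal A|(N+|\mathcal S|)T\big),\qquad\epsilon_k=\sqrt{2\iota/t_k}\ge1/T.$$

Let $\mathcal Q$ be a $1/T$-net of the unit ball of $(\mathcal R,\|\cdot\|_\infty)$, contained in that ball, with $|\mathcal Q|\le(3T)^d$. For a nonempty $\mathcal E\subseteq\mathcal S\times\mathcal A$, write $\|R\|_{\mathcal E}=\max_{(s,a)\in\mathcal E}|R(s,a)|$.

A *transcript* of length $k$ is a sequence $v_k=(\mathcal E_1,q_1,\ldots,\mathcal E_k,q_k)$. Here $\mathcal E_l$ is a nonempty set of state-action pairs, and $q_l=(q^1_l,\ldots,q^N_l)\in\mathcal Q^N$ lists the workers' reports.

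A *scenario* consists of a transcript $v_M$, a set $H\subseteq\mathcal N$ with $|H|\ge N-f$, and functions $y^i\in\mathcal Q$ for $i\in H$, such that

$$\|q^i_k-y^i\|_{\mathcal E_k}\le4\epsilon_k,\qquad i\in H,\quad k=1,\ldots,M.\tag{6}$$

A scenario is thus a possible explanation of the reports, with honest set $H$ and rounded true rewards $y^i$.

**Lemma 2:** Suppose that $N\ge h(d,M)f+\gamma$. There is a map $F$ from transcripts to $\mathcal R$ such that every scenario has a single vector $\alpha\in W(H)$ satisfying

$$\Big\|F(v_k)-\sum_{i\in H}\alpha_iy^i\Big\|_{\mathcal E_k}\le8C_M\epsilon_k\tag{7}$$

for all the prefixes $v_1,\ldots,v_M$ of its transcript.

*Proof:* Consider the transcripts of lengths $1,\ldots,M$ that extend to a scenario. Join each to its one-step extensions, and attach every scenario as a leaf to its transcript. This gives finitely many finite trees of height $M$, rooted at transcripts of length one.

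Give the node $v_k$ the seminorm

$$\|R\|_{v_k}=\max_{l\le k}\frac{\|R\|_{\mathcal E_l}}{8\epsilon_l},$$

which can only increase along a branch. Give a scenario $\sigma$ the convex set

$$K_\sigma=\Big\{\sum_{i\in H}\alpha_iy^i:\alpha\in W(H)\Big\}.$$

Take at most $h(d,M)$ scenarios in one tree, and let $I$ be the intersection of their sets $H$. Then $|I|\ge N-h(d,M)f\ge\gamma$. In each of these scenarios, the average $|I|^{-1}\sum_{i\in I}y^i$ therefore belongs to $K_\sigma$. If two of them share a prefix $v_k$, then (6) shows that their functions $y^i$ differ by at most one in $\|\cdot\|_{v_k}$ for every $i\in I$. The averages thus form a $1$-selection.

Proposition 1 now gives a $C_M$-selection $(x_\sigma)$ on each tree. Define $F(v)=x_{\sigma(v)}$, where $\sigma(v)$ is one fixed scenario extending $v$. If there is none, let $F(v)=0$. For a scenario $\sigma$ with prefix $v_k$, the node $v_k$ is a common ancestor of $\sigma$ and $\sigma(v_k)$. Hence $\|F(v_k)-x_\sigma\|_{v_k}\le C_M$. Since $x_\sigma\in K_\sigma$, this proves (7). ■

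### C. Communication-Efficient Resilient Algorithm

The algorithm runs in phases $k=1,\ldots,M+1$. The master maintains a set $\Pi_k$ of deterministic stationary policies, starting from the set $\Pi_0$ of all of them. In phase $k$, the active pairs are

$$\mathcal E_k=\{(s,\pi(s)):s\in\mathcal S,\ \pi\in\Pi_{k-1}\}.$$

At each state, the master prescribes the active actions in cyclic order. Phase $k\le M$ ends once every active pair has been executed $t_k$ times in that phase, and it is followed by a critic step and an actor step. Phase $M+1$ lasts until the horizon.

*Critic step.* From the first $t_k$ executions of each active pair, worker $i$ computes its mean rewards $\hat r^i_k$, and the master computes the empirical kernel $\hat P_k$. The agents then compute

$$\begin{cases}
q^i_k\in\arg\min_{q\in\mathcal Q}\|q-\hat r^i_k\|_{\mathcal E_k},\\[2pt]
\hat R_k=F(\mathcal E_1,q_1,\ldots,\mathcal E_k,q_k),\\[2pt]
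\hat J_k(\pi)=\sum_s\hat\nu_{k,\pi}(s)\hat R_k(s,\pi(s)),\qquad\pi\in\Pi_{k-1},
\end{cases}\tag{8}$$

where $\hat\nu_{k,\pi}$ is any stationary distribution of $\pi$ under $\hat P_k$. Worker $i$ performs the first line and sends $q^i_k$. The master performs the other two, replacing missing or invalid messages by a fixed element of $\mathcal Q$.

*Actor step.* With $\eta_k=(8C_M+\tau|\mathcal S|)\epsilon_k$, the master sets

$$\Pi_k=\Big\{\pi\in\Pi_{k-1}:\hat J_k(\pi)\ge\max_{\pi'\in\Pi_{k-1}}\hat J_k(\pi')-2\eta_k\Big\}.\tag{9}$$

Each worker sends at most $M\lceil d\log_2(3T)\rceil$ bits during the entire run.

**Theorem 2:** Let Assumptions 1 and 2 hold, and let $M\ge1$, $T\ge2$ and $N\ge h(d,M)f+\gamma$. For all Byzantine messages, the algorithm (8)–(9) satisfies

$$\mathbb E[\mathrm{Reg}_T]\le c_0M\tau^2|\mathcal S||\mathcal A|\,(C_M+\tau|\mathcal S|)\sqrt\iota\;T^{\rho_M},$$

where $c_0$ is an absolute constant.

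The proof uses some standard facts about average-reward processes. Write $PV(s,a)=\sum_{s'}P(s'\mid s,a)V(s')$.

**Lemma 3:** Let Assumption 1 hold and $\|R\|_\infty\le1$. Every deterministic policy $\pi$ has a function $V_\pi$ with $\|V_\pi\|_\infty\le\tau$ and

$$J(\pi,R)+V_\pi(s)=R(s,\pi(s))+PV_\pi(s,\pi(s)).\tag{10}$$

Moreover, there is an optimal deterministic policy $\pi^*$ such that $V=V_{\pi^*}$ satisfies

$$\Delta(s,a):=J^*(R)+V(s)-R(s,a)-PV(s,a)\ge0$$

for all $(s,a)$. For every deterministic $\pi$ and every $s$,

$$\Delta(s,\pi(s))\le\tau\big(J^*(R)-J(\pi,R)\big).\tag{11}$$

*Proof:* The Poisson equation (10) and the average-reward optimality equation have solutions when all deterministic policies induce irreducible chains [19, Ch. 8]. This gives $V_\pi$, $\pi^*$ and $\Delta\ge0$.

By (10), $V_\pi(s)-V_\pi(s')$ is the expected sum of $R-J(\pi,R)$ along a trajectory from $s$ until it reaches $s'$. This is at most $2\tau$, so adding a constant makes $\|V_\pi\|_\infty\le\tau$.

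Finally, $J^*(R)-J(\pi,R)=\sum_s\nu_\pi(s)\Delta(s,\pi(s))$. Since $\nu_\pi(s)$ is the reciprocal of a mean return time, it is at least $1/\tau$, and (11) follows. ■

*Proof of Theorem 2:* If the horizon interrupts one of the first $M$ phases, continue the run for the purpose of analysis, with the Byzantine workers silent. Let $D_k$ be the length of phase $k\le M$. That phase is over once an action has been taken $|\mathcal A|t_k$ times at each state. Applying Assumption 1 to each state and summing gives

$$\mathbb E[D_k]\le2\tau|\mathcal S||\mathcal A|t_k.\tag{12}$$

Let $\Omega$ be the event that

$$|\hat r^i_k(s,a)-R^i(s,a)|\le\epsilon_k,\qquad|\hat P_k(s'\mid s,a)-P(s'\mid s,a)|\le\epsilon_k$$

for all $k\le M$, $(s,a)\in\mathcal E_k$, $i\in\mathcal N_g$ and $s'\in\mathcal S$. Given the history before phase $k$, each error is an average of $t_k$ martingale differences, each confined to an interval of length two. By the Azuma–Hoeffding inequality, each bound fails with probability at most $2e^{-\iota}$. Thus $\Pr(\Omega^c)\le1/T$.

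Suppose that $\Omega$ occurs. For $i\in\mathcal N_g$, choose $y^i\in\mathcal Q$ within $1/T$ of $R^i$. Then $\|y^i-\hat r^i_k\|_{\mathcal E_k}\le2\epsilon_k$, and the choice of $q^i_k$ implies (6). The actual transcript, the set $\mathcal N_g$ and these $y^i$ therefore form a scenario.

Let $\alpha$ be given by Lemma 2, and put $R=\sum_i\alpha_iy^i$. This function is within $1/T$ of $\sum_i\alpha_iR^i$, so

$$\mathrm{Reg}_T\le\Lambda_T(R)+2.$$

Apply Lemma 3 to $R$. For $\pi\in\Pi_{k-1}$, averaging (10) under $\hat\nu_{k,\pi}$ gives

$$\hat J_k(\pi)-J(\pi,R)=\sum_s\hat\nu_{k,\pi}(s)\big[\hat R_k-R+(\hat P_k-P)V_\pi\big](s,\pi(s)).$$

By (7) and the definition of $\Omega$, this has absolute value at most $\eta_k$. It follows from (9) that $\pi^*$ is never eliminated, and that each $\pi\in\Pi_k$ has $J^*(R)-J(\pi,R)\le4\eta_k$. By (11),

$$\Delta\le2\tau\ \text{ on }\mathcal E_1,\qquad\Delta\le4\tau\eta_k\ \text{ on }\mathcal E_{k+1}.\tag{13}$$

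The function $V$ depends on the whole run, so we bound the transition noise uniformly in $V$. Let $e_s$ be the unit vector of state $s$, and put

$$Z=\sum_{t<T}\big(P(\cdot\mid s_t,a_t)-e_{s_{t+1}}\big).$$

Orthogonality of martingale differences gives $\mathbb E\|Z\|_2^2\le T$, and hence $\mathbb E\|Z\|_1\le\sqrt{|\mathcal S|T}$. The definition of $\Delta$ yields

$$\begin{aligned}
\Lambda_T(R)&=\sum_{t<T}\Delta(s_t,a_t)+V^\top Z+V(s_T)-V(s_0)\\
&\le\sum_{t<T}\Delta(s_t,a_t)+\tau\|Z\|_1+2\tau.
\end{aligned}$$

On $\Omega^c$, the regret is at most $2T$. The last phase has at most $t_{M+1}=T$ steps. Using (12) and (13), we obtain

$$\mathbb E[\mathrm{Reg}_T]\le4+2\tau+\tau\sqrt{|\mathcal S|T}+4\tau^2|\mathcal S||\mathcal A|\Big(t_1+2\sum_{k=1}^M\eta_kt_{k+1}\Big).$$

By (5), $t_1\le2T^{\rho_M}$ and $\epsilon_kt_{k+1}\le2\sqrt{2\iota}\,T^{\rho_M}$. Since $\rho_M\ge1/2$, the theorem follows. ■

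## IV. Limits of Byzantine-Tolerant Algorithms

In this section, we show that the thresholds of Theorem 2 cannot be lowered by even one worker. The Byzantine workers in the construction follow the algorithm faithfully, using rewards of their own.

**Theorem 3:** Let $M\ge0$ and $m=M+1$. Let $n_1,\ldots,n_m\ge2$ be integers with product $n$, and suppose that $f+\gamma\le N<nf+\gamma$. There is a process with $m$ states, $\max_jn_j$ joint actions and $\tau=m$, together with a space $\mathcal R$ of dimension $\sum_j(n_j-1)$, for which the following holds. For every $T\ge m$ and every algorithm, some instance satisfying Assumption 2, with at most $f$ Byzantine workers, has

$$\mathbb E[\mathrm{Reg}_T]\ge\frac{\lfloor T/m\rfloor^{\rho_M}}{8\gamma mn^4\sqrt N}-2m.$$

The workers are split into factions, each of which prefers its own action at the first state. The faction that the algorithm favors early is split again by a smaller disagreement at the second state, which is detected too late. This is repeated at every state, and the last favored faction is declared Byzantine.

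*Proof:* We construct the process, choose the favored factions, and then exhibit a better policy.

*1) The process.* The states $1,\ldots,m$ are visited cyclically, starting from state $1$, whatever the actions. State $j$ has actions $1,\ldots,n_j$. To obtain a common action set, treat any surplus action as a copy of action $1$. One worker executes these actions, and the others have singleton action sets. Let $\mathcal R$ consist of the functions with $\sum_{a=1}^{n_j}R(j,a)=0$ for every $j$.

Let $U=\lfloor T/m\rfloor$ be the number of complete cycles. Define $t_0,\ldots,t_m$ by (4) with $U$ in place of $T$. Then $t_m=U$, and (5) holds with $U$ in place of $T$, also when $M=0$. Put

$$\kappa=\frac1{2mn\sqrt N},\qquad\delta_j=\frac\kappa{\sqrt{t_{j-1}}},\qquad\text{so that}\qquad\delta_jt_j\ge\tfrac12\kappa U^{\rho_M}.\tag{14}$$

Give $\gamma-1$ workers mean reward zero. At most $nf$ workers remain. Divide them into groups of size at most $f$, possibly empty, indexed by $g\in\prod_j\{1,\ldots,n_j\}$.

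We shall choose actions $c_1,\ldots,c_m$ in turn. Given $c_1,\ldots,c_{l-1}$, instance $l$ assigns to every worker of group $g$ the mean reward

$$R^g_l(j,a)=\begin{cases}\delta_j\big(\mathbf 1\{a=g_j\}-1/n_j\big),&\text{if }j\le l\text{ and }g_k=c_k\text{ for all }k<j,\\0,&\text{otherwise.}\end{cases}\tag{15}$$

Realized rewards take the values $\pm1$ and are conditionally independent. Let $\mathbb P_l$ be the law of the run in instance $l$ when all workers follow the algorithm. This law does not depend on which workers are called Byzantine.

*2) The favored actions.* Let $\Omega_l$ be the event that, for each $j\le l$, action $c_j$ is taken at state $j$ at least $t_j/n_j$ times during the first $t_j$ cycles. Let $\Omega_0$ be the sure event. In every run, some action at state $l$ reaches the count $t_l/n_l$ in the first $t_l$ cycles. Since instance $l$ does not depend on $c_l$, we can choose $c_l$ with

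$$\mathbb P_l(\Omega_l)\ge\mathbb P_l(\Omega_{l-1})/n_l.\tag{16}$$

For $l<m$, instances $l$ and $l+1$ differ only at state $l+1$. There the means are zero in the former and at most $\delta_{l+1}$ in absolute value in the latter. The relative entropy of a $\pm1$ variable with mean $x$, with respect to one with mean zero, is at most $x^2$.

By the chain rule, the relative entropy of $\mathbb P_{l+1}$ with respect to $\mathbb P_l$ on the first $t_l$ cycles is at most $Nt_l\delta_{l+1}^2=N\kappa^2$. This bound covers all workers' rewards, so it allows any amount of communication. The event $\Omega_l$ is determined by these cycles, and Pinsker's inequality gives

$$\mathbb P_{l+1}(\Omega_l)\ge\mathbb P_l(\Omega_l)-\frac1{2mn}.$$

Combining this with (16),

$$\mathbb P_m(\Omega_m)\ge\frac1n-\frac{m-1}{2mn}\ge\frac1{2n}.\tag{17}$$

We use instance $m$ and declare the group $c=(c_1,\ldots,c_m)$ Byzantine.

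*3) A better policy.* Let $\hat\pi$ choose actions at each state according to their empirical frequencies in the $U$ complete cycles. For every $R\in\mathcal R$,

$$mU\,J(\hat\pi,R)=\sum_{t<mU}R(s_t,a_t).$$

In particular, $\mathrm{Reg}_{mU}\ge0$ in every run. Now suppose that $\Omega_m$ occurs, and put

$$\xi=\frac{\kappa U^{\rho_M}}{2n^2},\qquad b_j=\frac{(n_j-1)\,n_1\cdots n_{j-1}\,\xi}{\delta_j}.$$

Since $n_j(n_j-1)n_1\cdots n_{j-1}\le n^2$, (14) gives $b_j\le t_j/n_j$. We may therefore change $\hat\pi$ by removing probability $b_j/U$ from action $c_j$ at each state $j$ and sharing it equally among the other $n_j-1$ actions. Call the new policy $\pi$.

Consider a group $g\ne c$, and let $j$ be the first index with $g_j\ne c_j$. By (15), over $U$ cycles this group loses $\delta_kb_k$ at each state $k<j$ and gains $\delta_jb_j/(n_j-1)$ at state $j$. Later states do not affect it. The losses telescope, so

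$$\begin{aligned}
mU\big(J(\pi,R^g_m)-J(\hat\pi,R^g_m)\big)&=\xi\Big(n_1\cdots n_{j-1}-\sum_{k<j}(n_k-1)n_1\cdots n_{k-1}\Big)\\
&=\xi.
\end{aligned}$$

Thus every honest worker gains $\xi$, apart from the $\gamma-1$ workers with zero rewards, who gain nothing. Every $\alpha\in W(\mathcal N_g)$ puts total weight at most $(\gamma-1)/\gamma$ on the latter. Hence $\mathrm{Reg}_{mU}\ge\xi/\gamma$ on $\Omega_m$.

The last $T-mU$ steps change the regret by at most $2m$. By (17), $\mathbb E[\mathrm{Reg}_T]\ge\xi/(2n\gamma)-2m$, which is the stated bound. ■

The remaining lower bound is the usual two-armed bandit argument, included for completeness.

**Lemma 4:** For one state, two actions and $\mathcal R=\operatorname{span}\{(1,-1)\}$, every algorithm has an instance without Byzantine workers in which $\mathbb E[\mathrm{Reg}_T]\ge\sqrt{T/(128N)}$.

*Proof:* Use conditionally independent $\pm1$ rewards. When all means are zero, one of the actions is taken at least $T/2$ times with probability at least $1/2$. Give every worker mean $-\delta$ for that action and mean $\delta$ for the other, where $\delta=1/\sqrt{8NT}$. The relative entropy with respect to the zero instance is at most $1/8$. By Pinsker's inequality, the same event now has probability at least $1/4$. The regret is nonnegative, and it is at least $\delta T$ on this event. ■

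The main theorem now follows.

*Proof of Theorem 1:* Suppose first that (3) holds. The upper bound is trivial for $M=0$ and follows from Theorem 2 for $M\ge1$. Since $M+1\le d$, we have $h(d,M+1)>h(d,M)$. A product attaining $h(d,M+1)$ therefore has all its factors at least two. Theorem 3 with these factors gives the lower bound.

Suppose next that $N\ge2^df+\gamma$. Then Theorem 2 applies for every $M$. For $T\ge4$, take $M=\lceil\log_2\log_2T\rceil$. Since $\rho_M\le\frac12+2^{-M-1}$, we have $T^{\rho_M}\le\sqrt{2T}$. The bound on $C_M$ gives

$$\mathbb E[\mathrm{Reg}_T]=O\Big(\sqrt{T\log T}\,(\log\log T)^{4^d+4}\Big)=O(\sqrt T\log T).$$

Lemma 4 gives the lower bound. ■

The process in Theorem 3 is small, so the exponential threshold also appears in tabular problems.

**Corollary 1:** Consider the model of Section II-A under Assumption 1, with unrestricted mean rewards in $[-1,1]$, $|\mathcal A|\ge2$ and $\gamma=1$. If $N>(|\mathcal S||\mathcal A|+1)f$, then regret $O(T^{2/3}\log T)$ is achievable. If $f<N\le|\mathcal A|^{|\mathcal S|}f$, then on some process of this size no algorithm guarantees regret $T^{1/2+o(1)}$.

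*Proof:* Use Theorem 2 with $d=|\mathcal S||\mathcal A|$ and $M=1$. Then use Theorem 3 with $m=|\mathcal S|$ and $n_j=|\mathcal A|$, noting that $\rho_{m-1}>1/2$. ■

In the worst case, then, a single Byzantine worker rules out the attack-free rate unless there are more workers than deterministic policies.

## V. Conclusions

We have determined the optimal regret exponent for maximizing a convex combination of the honest workers' returns, under linear rewards, bounded hitting times, a known horizon and Byzantine messages. The exponent takes $d+1$ values, and it changes exactly at $N=h(d,M)f+\gamma$ for $M=1,\ldots,d$. The upper and lower bounds meet because $h(d,M)$ counts both the scenarios that must share honest workers in the aggregation rule and the groups in the hard instance.

The bounds are sharp in the thresholds and in the power of $T$, but not in their constants. For $M\ge2$, the constant $C_M$ is doubly exponential in $d$, and the rule $F$ is obtained from a convex feasibility problem over all scenarios. Open problems include finding efficient algorithms at the same thresholds, determining the rates when the horizon is unknown, and allowing Byzantine workers to disobey the prescribed actions.
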